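\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,cite,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathcal{E}}

\title{Rigidity of Temporal Difference Learning with\\ `Controlled Markov' Noise on Continuous State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask for which rewards linear $TD(0)$ on a continuous state space remains bounded however the state is controlled. Suppose there are at least three continuous features, linearly independent on every open set, as polynomials and Gaussian bases are. We show that the iterates are bounded along every trajectory if and only if some weight vector has identically zero temporal difference error. For smooth non-degenerate features we also determine the worst-case growth of the iterates. Up to constants, it is the best uniform bound on that error times the square root of the sum of the step-sizes. Both statements fail with two features. They hold already for the least mean squares algorithm with a noiseless target. The proof shows that a convex body which traps the dynamics must contain pieces of spheres in its parallel surfaces. It also gives a counterpart to Meshulam's theorem, by which successive projections onto finitely many hyperplanes stay bounded: for a continuous family with normals as above, this happens only when all the hyperplanes pass through one point.
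\end{abstract}

\section{Introduction}\label{sec:intro}
In reinforcement learning, the process that supplies the data is often steered by a controller whose behavior keeps changing. It is then useful to know that a learning algorithm stays bounded whatever the controller does. Ramaswamy and Bhatnagar \cite{RB}, building on \cite{BM,Borkar}, gave a criterion of this kind for stochastic approximations with `controlled Markov' noise. It is stated through a differential inclusion at infinity, and it yields boundedness for every sequence of states. It treats finite and continuous state spaces alike, and its motivating example is temporal difference (TD) learning.

For the usual $TD(0)$ with two or more linear features, however, the criterion is never met (Remark~\ref{rem:frame}). The question behind it therefore remains. \textit{On a continuous state space, for which rewards is linear $TD(0)$ bounded under every control?}

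The available analyses do not answer this. The convergence theorem of Tsitsiklis and Van Roy \cite{TVR}, the stability theorems for Markov noise in \cite{BCDKM,LCZ}, and the recent results on unprojected TD in \cite{WZ,LO} rely on ergodicity. Schapire and Warmuth \cite{SW} allow arbitrary sequences, but they bound the cumulative loss of a variant of TD. For discount factor zero, $TD(0)$ is the least mean squares (LMS) algorithm, which is known to drift and burst without persistent excitation \cite{SLJB,Tsakalis}. In those constructions the disturbance is a signal that one is free to design. Here it is a fixed continuous function of the transition, and we want to classify all such functions.

The closest results come from geometry, and they point towards stability. Aharoni, Duchet and Wajnryb \cite{ADW} and Meshulam \cite{Meshulam} showed that successive projections onto finitely many affine subspaces are bounded in any order. The same holds for relaxed projections; see \cite{Meshulam} and the recent extensions \cite{BT1,BT2,RC}. Hence LMS on a finite state space is bounded for every target. B\'ar\'any, Goodman and Pollack \cite{BGP} proved boundedness for infinite families of pairwise non-parallel lines in the plane whose intersection points form a bounded set (see also the account in \cite{RC}).

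We show that the opposite holds on a continuum once there are three features. \textit{(a) For locally independent features, $TD(0)$ is bounded under every control only when some weight vector makes all the TD errors vanish} (Theorem~\ref{thm:rigid}). \textit{(b) For smooth non-degenerate features, the worst-case norm of the $n$th iterate is of exact order $\E\sqrt{t(n)}$} (Theorem~\ref{thm:rate}). Here $\E$ is the least uniform bound on the TD errors and $t(n)$ is the sum of the first $n$ step-sizes. Thus an arbitrarily small approximation error can be turned into divergence, with no reward noise and with all updates made along a single trajectory. We know of no earlier result of either type, even for LMS. Section~\ref{sec:app} gives the consequence for projections and shows that three features are needed.

Two of our tools are borrowed. The upper bound in (b) is an energy estimate in the spirit of \cite{SW,TVR}. The idea of studying a convex set that is invariant under the projections goes back to \cite{ADW,BGP}. Our contribution is to show that such a set is rigid, and to convert its absence into growth at the optimal rate.

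\subsection{Notations \& Definitions}
Throughout, $S$ is the state space, $\phi:S\to\R^d$ is the feature map, $r:S\times S\to\R$ is the reward and $\gamma\in[0,1)$ is the discount factor. The letter $C$ denotes constants that may change from line to line.

\noindent\textit{\textbf{[Trajectory]}} Any sequence $\{s_n\}_{n\ge0}$ in $S$.

\noindent\textit{\textbf{[TD error]}} $\delta_\theta(s,s'):=r(s,s')+\gamma\ip{\theta}{\phi(s')}-\ip{\theta}{\phi(s)}$, for $\theta\in\R^d$.

\noindent\textit{\textbf{[Representable reward]}} Put $\E(r):=\min_\theta\nm{\delta_\theta}_\infty$. We call $r$ \textit{representable} if $\E(r)=0$, that is, if $r(s,s')=\ip{\theta}{\phi(s)-\gamma\phi(s')}$ for some $\theta$.

\noindent\textit{\textbf{[Resting value]}} $V(s):=r(s,s)/(1-\gamma)$ is the return from staying at $s$ forever.

\noindent\textit{\textbf{[Nearest point map]}} For a non-empty compact convex set $K$, $\pi(x)$ is the point of $K$ closest to $x$. The function $\frac12\operatorname{dist}(x,K)^2$ has the $1$-Lipschitz gradient $x-\pi(x)$.

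\noindent\textit{\textbf{[Patch]}} A subset of $\R^d$ which, in some orthonormal coordinates, is the graph of a Lipschitz $C^1$ function over an open cube of $\R^{d-1}$.

\section{Assumptions}\label{sec:ass}
Fix $\theta_0\in\R^d$. Along a trajectory, $TD(0)$ is the recursion
\begin{equation}\label{td}
\theta_{n+1}=\theta_n+a(n)\,\delta_n\,\phi(s_n),\qquad \delta_n:=\delta_{\theta_n}(s_n,s_{n+1}).
\end{equation}
The following are in force throughout.

\textbf{(C1)} $S$ is a compact, locally connected metric space. The maps $\phi$ and $r$ are continuous.

\textbf{(C2)} The step-sizes are positive and non-increasing, with $\sum_n a(n)=\infty$ and $\sum_n a(n)^2<\infty$. We write $t(n):=\sum_{k<n}a(k)$.

\textbf{(F1)} For every non-empty open $B\subseteq S$, the set $\phi(B)$ spans $\R^d$.

\begin{remark}\label{rem:frame}
Recursion (\ref{td}) belongs to the class studied in \cite{RB}. The Markov process is $y_n=(s_n,s_{n+1})$, the control selects the next state, and the martingale noise is zero. The rescaled drift is $h_\infty(\theta,y)=\phi(s)\ip{\gamma\phi(s')-\phi(s)}{\theta}$. For $d\ge2$ it vanishes at some unit vector $\theta$, which is then a rest point of the inclusion at infinity. So assumption $(S2)$ of \cite{RB} fails. Note also that $h_\infty$ does not involve $r$, whereas the answer to our question does.
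\end{remark}

\begin{observation}\label{obs}
(i) By $(F1)$, the preimage under $\phi$ of a proper subspace is closed and nowhere dense.

(ii) Suppose that for any two non-empty open sets $B_1,B_2$ there is a $\theta$ with $V=\ip{\theta}{\phi}$ on a non-empty open subset of each. Then all such $\theta$ coincide, and $V=\ip{\theta}{\phi}$ on $S$. To see this, fix a non-empty open $B_1$ on which $V=\ip{\theta^*}{\phi}$ and vary $B_2$. By $(F1)$ the resulting vector is always $\theta^*$. So $V=\ip{\theta^*}{\phi}$ on a dense set, hence everywhere, and uniqueness follows from $(F1)$.
\end{observation}

We begin with the estimate that supplies all our upper bounds.

\begin{lemma}\label{lem:energy}
Let $F=\operatorname{dist}(\cdot,K)^2$ with $K$ non-empty, compact and convex. Let $J:\R^d\times S\to\R$ satisfy $|J(0,s)|\le C$ and $|J(\theta,s)-J(\theta',s)|\le C(1+\nm\theta+\nm{\theta'})\nm{\theta-\theta'}$. Suppose that, for some $\beta\ge0$ and all $\theta,s,s'$,
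\begin{equation}\label{drift}
\delta_\theta(s,s')\ip{\nabla F(\theta)}{\phi(s)}\le\beta+J(\theta,s')-J(\theta,s).
\end{equation}
Then $\limsup_n\nm{\theta_n}^2/t(n)\le\beta$ along every trajectory. If $\beta=0$, the iterates are bounded.
\end{lemma}
\begin{proof}
Put $E_n:=1+F(\theta_n)-a(n)J(\theta_n,s_n)$. Since $1+\nm\theta^2\le C(1+F(\theta))$, we have $E_n/(1+F(\theta_n))\to1$. The gradient of $F$ is Lipschitz, and $\nm{\theta_{n+1}-\theta_n}\le Ca(n)(1+\nm{\theta_n})$. By (\ref{drift}),
\[
E_{n+1}-E_n\le\beta a(n)+a(n)J(\theta_n,s_{n+1})-a(n+1)J(\theta_{n+1},s_{n+1})+Ca(n)^2(1+\nm{\theta_n}^2).
\]
For large $n$ this gives $E_{n+1}\le(1+\epsilon_n)E_n+\beta a(n)$, where
\begin{equation}\label{eps}
\epsilon_n:=C\big(a(n)^2+a(n)-a(n+1)\big)
\end{equation}
is summable. Hence $E_n\le(E_{n_0}+\beta t(n))\prod_{k\ge n_0}(1+\epsilon_k)$ for all large $n_0$ and all $n\ge n_0$. The product tends to $1$ as $n_0\to\infty$, and both claims follow.
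\end{proof}

\begin{corollary}\label{cor:upper}
Along every trajectory, $\limsup_n\nm{\theta_n}/\sqrt{t(n)}\le\E(r)/\sqrt{2(1-\gamma)}$. If $r$ is representable, the iterates are bounded.
\end{corollary}
\begin{proof}
Let $\theta^*$ attain $\E=\E(r)$ and take $K=\{\theta^*\}$. Write $v=\ip{\theta-\theta^*}{\phi(s)}$ and $v'=\ip{\theta-\theta^*}{\phi(s')}$. The left side of (\ref{drift}) is
\[
2v\big(\delta_{\theta^*}(s,s')+\gamma v'-v\big)\le2\E|v|-2(1-\gamma)v^2+\gamma v'^2-\gamma v^2 .
\]
So (\ref{drift}) holds with $\beta=\E^2/(2(1-\gamma))$ and $J=\gamma v^2$.
\end{proof}

Both lower bounds rest on the next lemma. The second half of its proof is the classical argument that a totally umbilic hypersurface is spherical or flat.

\begin{lemma}\label{lem:umbilic}
Let $d\ge3$, let $\Sigma$ be a patch and let $Y:\Sigma\to\R^d$ be Lipschitz. Assume the following.
\begin{enumerate}
\item[(i)] At almost every $x\in\Sigma$, the differential $DY(x)$ is a self-adjoint map of the tangent space $T_x\Sigma$ into itself.
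\item[(ii)] Each $T_x\Sigma$ has a basis $\phi_1,\dots,\phi_{d-1}$, no two of whose members are orthogonal, such that $\ip{Y}{\phi_i}$ is constant on $\Sigma\cap(x+\phi_i^\perp)$ for every $i$.
\end{enumerate}
Then $Y(x)=\kappa x+b$ on $\Sigma$, for some $\kappa\in\R$ and $b\in\R^d$.
\end{lemma}
\begin{proof}
Take $x$ as in (i). Near $x$, the set $\Sigma\cap(x+\phi_i^\perp)$ is a $C^1$ manifold, and its tangent space at $x$ is $T_x\Sigma\cap\phi_i^\perp$. For $w$ in this space, $\ip{w}{DY\phi_i}=\ip{DYw}{\phi_i}=0$. So each $\phi_i$ is an eigenvector of $DY(x)$. Eigenvectors of a self-adjoint map that are not orthogonal have the same eigenvalue. Thus $DY(x)=\kappa(x)\,\mathrm{Id}$.

Parametrize $\Sigma$ by $X(y)=(y,f(y))$ and put $Z=Y\circ X$. Then $DZ=\kappa\,DX$ almost everywhere. For $j,k\le d-1$ this says that $\partial_jZ_k=0$ if $j\ne k$, and $\partial_kZ_k=\kappa$. Being Lipschitz, $Z_k$ depends on $y_k$ alone. So $\kappa$ agrees almost everywhere with a function of $y_1$ and, as $d\ge3$, with a function of $y_2$. It is therefore constant, and so is $Z-\kappa X$.
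\end{proof}

\section{Stability analysis}\label{sec:stab}
Call a pair $(s,s')$ \textit{admissible} if $\phi(s),\phi(s')$ are linearly independent, or if $s=s'$ and $\phi(s)\ne0$. For such a pair let
\[
L(s,s'):=\{\theta\mid\delta_\theta(s,s')=\delta_\theta(s',s)=0\}.
\]
These equations fix the numbers $\ip\theta{\phi(s)}$ and $\ip\theta{\phi(s')}$, both of modulus at most $\nm r_\infty/(1-\gamma)$. Hence $L(s,s')$ is a translate of $\{\phi(s),\phi(s')\}^\perp$. In particular, $L(s,s)$ is the hyperplane $\ip\theta{\phi(s)}=V(s)$.

Let $P_{s,s'}$ be the orthogonal projection onto $L(s,s')$. The \textit{orbit} of a point consists of the point and its images under finite compositions of these projections. A trajectory is \textit{settled} if from some time on it alternates between the members of an admissible pair. We first show that the controller can imitate the projections.

\begin{lemma}\label{lem:steer}
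Along a settled trajectory the iterates converge, say to $y$. Given $x$ in the orbit of $y$, $\epsilon>0$ and $n_0$, there is a settled trajectory that agrees with the given one up to time $n_0$ and whose limit is within $\epsilon$ of $x$.
\end{lemma}
\begin{proof}
Suppose the trajectory alternates between $s$ and $s'$ from time $k$ on. For $n\ge k$, the vector $x_n:=\theta_n-P_{s,s'}\theta_k$ lies in the span of $\phi(s),\phi(s')$ and obeys (\ref{td}) with zero reward. Put $v=\ip{x_n}{\phi(s)}$ and $v'=\ip{x_n}{\phi(s')}$. With $\epsilon_n$ as in (\ref{eps}),
\[
\nm{x_{n+2}}^2\le(1+\epsilon_n)\nm{x_n}^2+2a(n)(2\gamma vv'-v^2-v'^2)\le(1+\epsilon_n-c\,a(n))\nm{x_n}^2
\]
for some $c>0$. By $(C2)$, $x_n\to0$. That is, $\theta_n\to P_{s,s'}\theta_k$.

Now follow the given trajectory up to a late time $n$, and then alternate on any other admissible pair, with projection $P$. The new limit is $P\theta_{n+1}$. Since $\theta_{n+1}=\theta_n+O(a(n))$, it is as close to $Py$ as we please. Projections are non-expansive, so the claim follows by induction on their number.
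\end{proof}

\begin{lemma}\label{lem:orbit}
Let $d\ge3$. If some orbit is bounded, then $r$ is representable.
\end{lemma}
\begin{proof}
Let $K$ be the closed convex hull of a bounded orbit, and put $Y(x):=x-\pi(x)$. The projections are affine, so each maps $K$ into itself. If $x\in L(s,s')$, then $P_{s,s'}\pi(x)$ is a point of $K$ at least as close to $x$ as $\pi(x)$ is. Hence $\pi(x)\in L(s,s')$, and
\begin{equation}\label{perp}
x\in L(s,s')\ \Longrightarrow\ Y(x)\perp\phi(s)\ \text{ and }\ Y(x)\perp\phi(s').
\end{equation}

Let $B_1,B_2\subseteq S$ be non-empty and open. By Observation~\ref{obs}(i) we can choose $s^1\in B_1$, $s^2\in B_2$ and then $s^3,\dots,s^{d-1}$ so that their features are independent and pairwise non-orthogonal. Take connected open neighborhoods $U_i$ of the $s^i$, with $U_1\subseteq B_1$ and $U_2\subseteq B_2$. Take them so small that these two properties hold for every choice of one point from each $U_i$.

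There is a vector $u$ such that $\ip u\phi$ takes both signs on every $U_i$. Indeed, let $u_0\ne0$ be orthogonal to all the $\phi(s^i)$. By $(F1)$ there are $\tilde s^i\in U_i$ with $\ip{u_0}{\phi(\tilde s^i)}\neq0$. Choose $u_1$ with $\ip{u_1}{\phi(s^i)}=-\ip{u_0}{\phi(\tilde s^i)}$ for all $i$, and let $u=u_0+\epsilon u_1$ with $\epsilon>0$ small.

By connectedness, $\ip u\phi$ vanishes at some $\bar s\in U_1$ and some $\bar s'\in U_2$. So $L(\bar s,\bar s')$ contains a line parallel to $u$. Pick $x_0$ so far along this line that $x_0\notin K$ and $\ip{x_0}\phi-V$ takes both signs on every $U_i$. Let $\Sigma$ be a patch around $x_0$ in the level set of $\operatorname{dist}(\cdot,K)$, so small that the same sign changes occur for every $x\in\Sigma$.

We apply Lemma~\ref{lem:umbilic}. The patch is of class $C^{1,1}$, and on it $Y$ is a non-zero constant multiple of the unit normal. Its shape operator exists and is self-adjoint almost everywhere, which gives (i). For $x\in\Sigma$, the function $\ip x\phi-V$ has a zero $\sigma^i$ in each $U_i$, so that $L(\sigma^i,\sigma^i)=x+\phi(\sigma^i)^\perp$. By (\ref{perp}), the vectors $\phi(\sigma^i)$ are tangent to $\Sigma$ at $x$ and satisfy (ii). Therefore $Y(x)=\kappa x+b$ on $\Sigma$.

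Let $\sigma^i$ be the zeros belonging to $x_0$. As $\phi(\sigma^i)$ is tangent at $x_0$, the connected set $\Sigma$ has points strictly on both sides of $L(\sigma^i,\sigma^i)$. Hence it meets $L(s,s)$ for all $s$ near $\sigma^i$. For these $s$, (\ref{perp}) gives
\[
\kappa V(s)+\ip b{\phi(s)}=0 .
\]
If $\kappa=0$, then $b=0$ by $(F1)$, which contradicts $Y\neq0$. So with $\theta^*:=-b/\kappa$ we have $V=\ip{\theta^*}\phi$ on non-empty open subsets of $B_1$ and $B_2$. By Observation~\ref{obs}(ii), $\theta^*$ does not depend on $B_1,B_2$, and
\begin{equation}\label{Vrep}
V=\ip{\theta^*}{\phi}\quad\text{on }S.
\end{equation}

Finally, $x_0\in L(\bar s,\bar s')$. By (\ref{perp}), the vector $x_0-\theta^*=Y(x_0)/\kappa$ is orthogonal to $\phi(\bar s)$ and $\phi(\bar s')$. Thus $\theta^*\in L(\bar s,\bar s')$, and $\delta_{\theta^*}$ has a zero in $B_1\times B_2$. Since $B_1,B_2$ were arbitrary, $\delta_{\theta^*}$ vanishes identically.
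\end{proof}

\begin{theorem}[Rigidity]\label{thm:rigid}
Assume $(C1)$, $(C2)$, $(F1)$ and $d\ge3$. The iterates (\ref{td}) are bounded along every trajectory if and only if $r$ is representable.
\end{theorem}
\begin{proof}
Sufficiency is in Corollary~\ref{cor:upper}. If $r$ is not representable, every orbit is unbounded by Lemma~\ref{lem:orbit}. Any finite sequence of states can be extended to a settled trajectory. By Lemma~\ref{lem:steer}, it can therefore be extended to a finite sequence at the end of which $\nm{\theta_n}$ exceeds any given number. Repeating this produces a trajectory with unbounded iterates.
\end{proof}

\section{Growth rate analysis}\label{sec:rate}
The trajectory built above waits for convergence at every stage, so it gives no rate. We now attain the rate of Corollary~\ref{cor:upper}. In this section $d\ge3$, $q:=d-1$, and we assume:

\textbf{(F2)} $S=[0,1]^m$ for some $m\ge1$, and $\phi$ is of class $C^1$.

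\noindent Call $s$ \textit{non-degenerate} if $\phi(s)$ and $\partial_j\phi(s)$ are linearly independent for some $j$. The following is used only where stated.

\textbf{(F3)} Every $s\in S$ is non-degenerate.

When $\nm\theta$ is large, the prediction $\ip\theta{\phi(s)}$ is of moderate size only if $\phi(s)$ is nearly orthogonal to $\theta$. An update at such a state mostly rotates $\theta$, and it changes $\nm\theta$ by an amount proportional to the prediction. We shall steer the direction of $\theta$ around a closed curve along which these changes do not cancel.

A \textit{configuration} is a tuple $\mathbf s=(s^1,\dots,s^q)\in S^q$, whose entries we call \textit{nodes}. It is \textit{regular} if the $\phi(s^i)$ are independent and, for a unit vector $u$ orthogonal to them, the gradient of $\ip u\phi$ is non-zero at each node. It is \textit{oblique} if, in addition, no two of the $\phi(s^i)$ are orthogonal. Both conditions are open. Near a regular configuration, $u=u(\mathbf s)$ can be chosen as a smooth function of the $\phi(s^i)$.

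\begin{lemma}\label{lem:generic}
Non-degenerate points are dense. If $s^1$ is non-degenerate, then $s^2,\dots,s^q$ can be chosen in any prescribed non-empty open sets so that $\mathbf s$ is oblique.
\end{lemma}
\begin{proof}
Let $E$ be a subspace of dimension at most $d-2$. Consider the set of $s$ for which $\phi(s)$ and some $\partial_j\phi(s)$ are independent modulo $E$. This set is open. It is also dense, since otherwise $\phi$ modulo $E$ would be non-zero and of constant direction on some ball, against $(F1)$. Taking $E=\{0\}$ gives the first claim.

Suppose $s^1,\dots,s^l$ have been chosen, with $l<q$. Suppose also that each $s^i$ has a partial derivative $\psi_i$ of $\phi$ for which $\phi(s^1),\dots,\phi(s^l),\psi_i$ are independent. Let $E$ be the span of $\phi(s^1),\dots,\phi(s^l)$. Choose $s^{l+1}$ in the dense open set above, with $\phi(s^{l+1})$ outside the proper subspaces $E+\R\psi_i$ and $\phi(s^i)^\perp$, $i\le l$. By Observation~\ref{obs}(i) this can be done in any non-empty open set, and it preserves the hypothesis. For $l=q$ the hypothesis says that $\ip u{\psi_i}\ne0$ for all $i$.
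\end{proof}

Fix a sequence $i(0),i(1),\ldots$ in $\{1,\dots,q\}$, of period $\ell=2q^2$, in which every ordered pair occurs as $(i(k),i(k+1))$. Visiting the nodes in this order gives the returns
\begin{equation}\label{G}
G_k(\mathbf s):=\sum_{j\ge0}\gamma^j\,r\big(s^{i(k+j)},s^{i(k+j+1)}\big)=r\big(s^{i(k)},s^{i(k+1)}\big)+\gamma G_{k+1}(\mathbf s).
\end{equation}
The subscript $k$ is read modulo $\ell$, and sums over $k$ run over one period.

A \textit{loop} is a $1$-periodic map $\tau\mapsto(\mathbf s(\tau),u(\tau),c(\tau))$ with the following properties. Each $\mathbf s(\tau)$ is regular with nodes in the interior of $S$, and $u(\tau)$ is a unit vector orthogonal to their features. The maps $\mathbf s$ and $u$ are $C^1$. The map $c$, with values in $\R^\ell$, is continuous and not identically zero, and
\[
\dot u=\sum_kc_k\,\phi\big(s^{i(k)}\big).
\]
The \textit{work} and the \textit{length} of the loop are
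\[
W(r):=\int_0^1\sum_kc_k\,G_k(\mathbf s)\,d\tau,\qquad\Lambda:=\int_0^1\nm c\,d\tau .
\]
Under a change of parameter we let $c$ transform like $\dot u$, so that $W$ and $\Lambda$ are preserved. Define
\[
N(r):=\sup_{\text{loops}}|W(r)|/\Lambda .
\]
This is a seminorm on $C(S\times S)$, and $N(r)\le\sqrt\ell\,\nm r_\infty/(1-\gamma)$. If $r$ is representable, then $G_k=\ip\theta{\phi(s^{i(k)})}$ for a fixed $\theta$. In that case $W(r)=\int_0^1\ip\theta{\dot u}\,d\tau=0$ for every loop, and $N(r)=0$.

\begin{lemma}\label{lem:track}
If a loop has work $W=W(r)\ne0$, then there is a trajectory along which
\[
\liminf_{n\to\infty}\frac{\nm{\theta_n}^2}{t(n)}\ge\frac{1-\gamma}{32\,\ell}\,\frac{W^2}{\Lambda^2}.
\]
\end{lemma}
\begin{proof}
Reversing the loop if needed, assume $W>0$. Taking $\int_0^\tau(\nm c+\Lambda)/(2\Lambda)$ as the new parameter, assume $\nm c\le2\Lambda$. Put $\eta:=(1-\gamma)W/(8\Lambda^2)$.

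\textit{Step 1: reaching the loop.} Let $\mathcal O$ be the orbit of the limit of a settled trajectory. Since $r$ is not representable, $\mathcal O$ is unbounded by Lemma~\ref{lem:orbit}. The function $\ip\cdot{u(0)}$ is unbounded on $\mathcal O$ as well. If it were bounded, the identity
\[
\ip{P_{s,s}x-x}{u(0)}=\big(V(s)-\ip x{\phi(s)}\big)\frac{\ip{\phi(s)}{u(0)}}{\nm{\phi(s)}^2}
\]
would bound $\ip\cdot{\phi(s)}$ on $\mathcal O$ whenever $\ip{\phi(s)}{u(0)}\ne0$. By $(F1)$ these $\phi(s)$ span $\R^d$, a contradiction.

Cyclic projections onto the $q$ hyperplanes $L(s^i(0),s^i(0))$ preserve $\ip\cdot{u(0)}$. They converge to a point in the intersection of the hyperplanes (this is Kaczmarz's method), and that intersection is a line parallel to $u(0)$. By Lemma~\ref{lem:steer}, there is thus a sequence of settled trajectories whose limits $y$ satisfy $\nm y\to\infty$, with $y/\nm y$ tending to $u(0)$ or to $-u(0)$. The loop $(\mathbf s(-\tau),-u(-\tau),c(-\tau))$ has the same work and length as ours. So we may assume that the limit is $u(0)$.

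\textit{Step 2: the control.} For small $\epsilon>0$ let
\[
\mathcal N:=\{(\tau,v)\mid\nm v=1,\ 1-\ip v{u(\tau)}\le\epsilon\}.
\]
Move each node $s^i(\tau)$ along the straight line in the direction of the gradient of $\ip{u(\tau)}\phi$ at that node. By regularity and compactness, this gives continuous maps $\sigma^i:\mathcal N\times[-\epsilon,\epsilon]\to S$, periodic in $\tau$, with
\[
\ip v{\phi(\sigma^i(\tau,v,\xi))}=\xi,\qquad\sigma^i(\tau,u(\tau),0)=s^i(\tau).
\]
Write $\bar\sigma^i:=\sigma^i(\tau,v,0)$, and let $\Pi_v$ be the orthogonal projection onto $v^\perp$. The $\phi(\bar\sigma^i)$ form a basis of $v^\perp$. By correcting one coefficient $c_k$ for each node, we obtain continuous periodic functions $b_k$ on $\mathcal N$ with
\[
\sum_kb_k(\tau,v)\,\phi\big(\bar\sigma^{i(k)}\big)=\Pi_v\big(\dot u(\tau)+u(\tau)\big),\qquad b_k(\tau,u(\tau))=c_k(\tau).
\]
Define the target predictions $p_k:=G_k(\bar\sigma^1,\dots,\bar\sigma^q)-\eta\sum_{j\ge0}\gamma^jb_{k+j}$. By (\ref{G}),
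\begin{equation}\label{target}
r\big(\bar\sigma^{i(k)},\bar\sigma^{i(k+1)}\big)+\gamma p_{k+1}-p_k=\eta\,b_k .
\end{equation}
Let $g:=\sum_kb_kp_k$. Since $\sum_kc_kc_{k+j}\le\nm c^2\le4\Lambda^2$,
\[
\bar g:=\int_0^1g(\tau,u(\tau))\,d\tau\ \ge\ W-\frac{4\eta\Lambda^2}{1-\gamma}=\frac W2 .
\]
Let $Q$ be a primitive of $g(\tau,u(\tau))-\bar g$; it is periodic. Shrink $\epsilon$ so that on $\mathcal N$
\begin{equation}\label{small}
g(\tau,v)-\dot Q(\tau)\ge\tfrac38W,\qquad\ip v{u(\tau)+\dot u(\tau)}\ge0 .
\end{equation}

Write $R_n:=\nm{\theta_n}$ and $v_n:=\theta_n/R_n$. We follow one of the settled trajectories of Step~1 up to a late time $n_0\equiv-1\pmod\ell$. We then set $\tau_{n_0}:=0$ and, for $n\ge n_0$,
\begin{equation}\label{control}
s_{n+1}:=\sigma^{i(n+1)}\Big(\tau_n,v_n,\frac{p_{n+1}(\tau_n,v_n)}{R_n}\Big),\qquad\tau_{n+1}:=\tau_n+\frac{\eta\,a(n)}{\ell R_n}.
\end{equation}

\textit{Step 3: one period.} Let $R_*$ be large. Call $n$ \textit{good} if $(\tau_j,v_j)\in\mathcal N$ and $R_j\ge R_*$ for $n_0\le j\le n$. At good times (\ref{control}) is well defined, and $\ip{\theta_n}{\phi(s_{n+1})}=p_{n+1}(\tau_n,v_n)$. Below, constants do not depend on $n$, $n_0$, $R_*$ or the settled trajectory. The terms $o(1)$ tend to zero uniformly as $n_0,R_*\to\infty$.

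Take $n_0$ so late that $|\ip{\theta_{n_0}}{\phi(s_{n_0})}|\le1+\nm r_\infty/(1-\gamma)$. For good $n>n_0$,
\begin{equation}\label{pred}
\ip{\theta_n}{\phi(s_n)}=p_n(\tau_{n-1},v_{n-1})+O\big(a(n-1)|\delta_{n-1}|\big).
\end{equation}
Hence $|\delta_n|\le C+Ca(n_0)|\delta_{n-1}|$, and by induction $\delta_n=O(1)$ at good times. One step therefore changes $\theta$ by $O(a(n))$, and $(\tau,v)$ by $O(a(n)/R_n)$.

Let $n>n_0$ be a multiple of $\ell$ with $n+\ell$ good, and evaluate all functions at $(\tau_n,v_n)$. Uniform continuity, (\ref{pred}) and (\ref{target}) give, for $0\le k<\ell$,
\[
s_{n+k}=\bar\sigma^{i(k)}+o(1),\quad\ip{\theta_{n+k}}{\phi(s_{n+k})}=p_k+o(1),\quad\delta_{n+k}=\eta b_k+o(1).
\]
Put $h_n:=\eta a(n)/R_n$ and $\Delta_n:=a(n)-a(n+\ell)$. Summing over the period,
\begin{align*}
\tau_{n+\ell}-\tau_n&=h_n\big(1+o(1)\big)+O(\Delta_n/R_n),\\
v_{n+\ell}-v_n&=h_n\big(\Pi_{v_n}(\dot u+u)+o(1)\big)+O(\Delta_n/R_n),\\
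R_{n+\ell}-R_n&=h_n\big(g+o(1)\big)+O(\Delta_n/R_n).
\end{align*}
The last line uses $R_{j+1}^2-R_j^2=2a(j)\delta_j\ip{\theta_j}{\phi(s_j)}+O(a(j)^2)$.

Let $z_n:=1-\ip{v_n}{u(\tau_n)}$ and $\rho_n:=R_n-Q(\tau_n)$. Since $\ip u{\dot u}=0$,
\[
\ip{\Pi_v(\dot u+u)}u+\ip v{\dot u}=\big(1-\ip vu\big)\big(1+\ip v{u+\dot u}\big).
\]
Combining these facts with (\ref{small}), we get for large $n_0$ and $R_*$
\begin{equation}\label{block}
z_{n+\ell}\le(1-h_n)z_n+\frac\epsilon4h_n+C\Delta_n,\qquad\rho_{n+\ell}\ge\rho_n+\frac W4h_n-\frac{C\Delta_n}{R_n}.
\end{equation}

\textit{Step 4: conclusion.} Fix such an $R_*\ge2\nm Q_\infty+1$. By Step~1, we can choose the settled trajectory so that, for all late $n_0$,
\[
z_{n_0+1}\le\epsilon/4,\qquad R_{n_0+1}\ge R_*+2\nm Q_\infty+2 .
\]
The $\Delta_n$ of successive periods add up to at most $a(n_0)$. Hence, for late $n_0$, (\ref{block}) gives $z_n\le\epsilon/2$ and $R_n\ge R_*+1$ at every good multiple $n$ of $\ell$. The next $\ell$ steps are too small to use up these margins, so $n+\ell$ is good too. By induction all times $n\ge n_0$ are good.

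As $\frac12\le\rho_n/R_n\le2$, (\ref{block}) now yields
\[
\rho_{n+\ell}^2-\rho_n^2\ge2\rho_n(\rho_{n+\ell}-\rho_n)\ge\frac{\eta W}4a(n)-C\Delta_n\ge\frac{\eta W}{4\ell}\big(t(n+\ell)-t(n)\big)-C\Delta_n .
\]
Summing gives $\liminf_nR_n^2/t(n)\ge\eta W/(4\ell)$, which is the claim.
\end{proof}

It remains to show that loops detect every approximation error.

\begin{lemma}\label{lem:coercive}
If $N(r)=0$, then $r$ is representable. Under $(F3)$ there is $c_0=c_0(\phi,\gamma)>0$ such that $N(r)\ge c_0\,\E(r)$ for all continuous $r$.
\end{lemma}
\begin{proof}
Constants in this proof do not depend on $r$.

\textit{Step 1: constant loops.} Let $\mathbf s$ be regular with interior nodes, and let $k,l$ be distinct positions with $i(k)=i(l)$. Keep $\mathbf s$ and $u$ constant, and take $c_k=1$, $c_l=-1$ and the other coefficients zero. This loop gives $|G_k-G_l|\le\sqrt2N(r)$. Applying (\ref{G}) at a position where a node is repeated, we deduce that
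\begin{equation}\label{GV}
\big|G_k(\mathbf s)-V(s^{i(k)})\big|\le CN(r)\quad\text{for all }k.
\end{equation}
Next apply (\ref{G}) at a position where the pair $(1,2)$ occurs. Regular configurations are dense by Lemma~\ref{lem:generic}, so
\begin{equation}\label{offdiag}
|r(s,s')-V(s)+\gamma V(s')|\le CN(r)\quad\text{on }S\times S.
\end{equation}

Along a path of regular configurations write $\dot u=\sum_i\alpha_i\phi(s^i)$. Let $\Gamma$ be the Gram matrix of the $\phi(s^i)$. Differentiating $\ip u{\phi(s^j)}=0$ gives
\begin{equation}\label{alpha}
\alpha_i=-\sum_j(\Gamma^{-1})_{ij}\,\ip u{D\phi(s^j)\dot s^j}.
\end{equation}
A closed piecewise $C^1$ path $(\mathbf s,u)$ with interior nodes becomes a loop, unless $\alpha\equiv0$, if we slow down at its corners and assign each $\alpha_i$ to one position $k$ with $i(k)=i$. By (\ref{GV}), every such path satisfies
\begin{equation}\label{holonomy}
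\Big|\oint\sum_i\alpha_iV(s^i)\,d\tau\Big|\le CN(r)\oint\nm\alpha\,d\tau .
\end{equation}

\textit{Step 2: thin rectangles.} Let $s$ be a node of an oblique configuration whose other nodes are interior. We claim that $s$ has a neighborhood $U$ in $S$, not depending on $r$, such that
\begin{equation}\label{modulus}
|V(x)-V(x')|\le C\big(N(r)+\nm r_\infty\nm{x-x'}\big),\qquad x,x'\in U.
\end{equation}
Say $s=s^1$. The first row of $\Gamma$ has a non-zero entry off the diagonal, hence so does the first row of $\Gamma^{-1}$. Say $(\Gamma^{-1})_{12}\ne0$. Let the second node run at unit speed along a short segment $I$, starting at $s^2$ in the direction of the gradient of $\ip u\phi$. Hold the first node at a point $x$ of a small convex neighborhood $U$ of $s$, and keep the others fixed. By (\ref{alpha}), $\alpha_1$ has constant sign and is bounded away from zero. Also, every $\alpha_i$ is Lipschitz in $x$, uniformly along $I$, because (\ref{alpha}) involves $D\phi$ only at the second node.

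For interior $x,x'\in U$, let the first two nodes go around the rectangle $[x,x']\times I$. The two sides on which the first node moves contribute $O(\nm r_\infty\nm{x-x'})$ to the integral on the left of (\ref{holonomy}). On the other two sides, the nodes $s^2,\dots,s^q$ pass through the same positions in opposite directions. Up to sign, the integral therefore equals
\[
\big(V(x)-V(x')\big)\int_I\alpha_1+O\big(\nm r_\infty\nm{x-x'}\big).
\]
This proves (\ref{modulus}) for interior points, and continuity extends it to $U$.

\textit{Step 3: the kernel of $N$.} Suppose $N(r)=0$. We work near an oblique configuration $\mathbf s_0$ with interior nodes. Let $Z(\mathbf s)$ be the vector in $u(\mathbf s)^\perp$ with $\ip Z{\phi(s^i)}=V(s^i)$ for all $i$. It is Lipschitz by (\ref{modulus}). The integrand in (\ref{holonomy}) is $\ip Z{\dot u}$, so the form $\ip Z{du}$ is the differential of a $C^1$ function of $\mathbf s$.

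By regularity and (\ref{alpha}), the map $\mathbf s\mapsto u(\mathbf s)$ is a $C^1$ submersion into the unit sphere. The form vanishes on its fibres. So near $\mathbf s_0$ the primitive equals $f(u(\mathbf s))$, where $f$ is $C^1$ and has spherical gradient $Z(\mathbf s)$ at $u(\mathbf s)$. Composing $Z$ with a $C^1$ local section through $\mathbf s_0$ shows that this gradient is Lipschitz. Extend $f$ to be positively homogeneous of degree one, and put $Y:=\nabla f$. Then
\[
\ip{Y(u(\mathbf s))}{\phi(s^i)}=V(s^i)
\]
on a product neighborhood $U_1\times\dots\times U_q$ of $\mathbf s_0$ that consists of oblique configurations.

Let $\Sigma$ be a small patch of the sphere around $u(\mathbf s_0)$, which the section maps into this product. Replacing the $i$th node of the section by $s$, we see that
\begin{equation}\label{YV}
v\in\Sigma,\quad s\in U_i,\quad\ip v{\phi(s)}=0\quad\Longrightarrow\quad\ip{Y(v)}{\phi(s)}=V(s).
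\end{equation}
So the features of the nodes of the section satisfy hypothesis (ii) of Lemma~\ref{lem:umbilic}. By Rademacher's theorem and homogeneity, at almost every $v\in\Sigma$ the Hessian of $f$ exists, is symmetric and annihilates $v$. This is hypothesis (i). Hence $Y(v)=\kappa v+b$ on $\Sigma$.

For every $s$ close to a node of $\mathbf s_0$, the hyperplane $\phi(s)^\perp$ meets $\Sigma$, and (\ref{YV}) gives $V(s)=\ip b{\phi(s)}$. By Lemma~\ref{lem:generic} and Observation~\ref{obs}(ii), $V=\ip b\phi$ on $S$. Now (\ref{offdiag}) shows that $r$ is representable.

\textit{Step 4: compactness.} Assume $(F3)$. By Lemma~\ref{lem:generic}, Step~2 applies at every point of $S$. Since $S$ is compact and $\nm V_\infty\le C\nm r_\infty$, (\ref{modulus}) holds for all $x,x'\in S$ with a single constant.

Suppose $\E(r_j)=1$ and $N(r_j)\to0$. Subtracting representable rewards, we may assume $\nm{r_j}_\infty=1$. The resting values $V_j$ are uniformly bounded, so a subsequence converges on a countable dense set. By (\ref{modulus}) this subsequence is uniformly Cauchy. By (\ref{offdiag}) the corresponding $r_j$ converge uniformly to some $r$. Then $\E(r)=1$ and $N(r)=0$, contradicting Step~3.
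\end{proof}

\begin{theorem}[Worst-case growth]\label{thm:rate}
Assume $(C1)$, $(C2)$, $(F1)$, $(F2)$ and $d\ge3$. If $r$ is not representable, then $\liminf_n\nm{\theta_n}/\sqrt{t(n)}>0$ along some trajectory. If $(F3)$ also holds, there is $c_1>0$, depending only on $\phi$ and $\gamma$, such that for every continuous $r$
\[
c_1\,\E(r)\ \le\ \sup_{\{s_n\}}\liminf_{n\to\infty}\frac{\nm{\theta_n}}{\sqrt{t(n)}}\ \le\ \sup_{\{s_n\}}\limsup_{n\to\infty}\frac{\nm{\theta_n}}{\sqrt{t(n)}}\ \le\ \frac{\E(r)}{\sqrt{2(1-\gamma)}} .
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:track}, the first supremum is at least $\sqrt{(1-\gamma)/(32\ell)}\,N(r)$. Both lower bounds then follow from Lemma~\ref{lem:coercive}. The upper bound is Corollary~\ref{cor:upper}.
\end{proof}

\section{Applications}\label{sec:app}
We first specialize the theorems to common features and to successive projections. We then examine the hypotheses.

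\subsection{$TD(0)$ and LMS with standard features}
Linearly independent real-analytic features on a cube satisfy $(F1)$ and $(F2)$. Assumption $(F3)$ holds if their span contains the constants and a coordinate function. It also holds for Gaussians with distinct centers and a common width, because the ratio of two of them has no critical point.

Take at least three such features, and a reward $r(s,s')=\varrho(s)$ that depends on the current state only. If $\gamma>0$, the identity $\varrho(s)=\ip\theta{\phi(s)}-\gamma\ip\theta{\phi(s')}$ forces $\ip\theta\phi$, and hence $\varrho$, to be constant. So \textit{every} non-constant continuous $\varrho$ admits a divergent trajectory. If $\gamma=0$, then (\ref{td}) is LMS with the noiseless target $\varrho$, and $\E(r)$ is the error of best uniform approximation of $\varrho$ by the features. In both cases, when $\E(r)>0$, the worst-case growth is of order $n^{(1-\alpha)/2}$ for $a(n)=(n+1)^{-\alpha}$ with $\frac12<\alpha<1$. For $a(n)=1/(n+1)$ it is of order $\sqrt{\log n}$.

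\begin{remark}
The hypotheses pass to sub-cubes. It is therefore enough that the controller can move freely within one small cube on which $r$ is not representable. The divergent trajectories are designed for the purpose, and we make no claim about any particular policy, such as a greedy one.
\end{remark}

\subsection{Successive projections onto a continuum of hyperplanes}
\begin{corollary}\label{cor:proj}
Let $S$ and $\phi$ satisfy $(C1)$ and $(F1)$, with $d\ge3$ and $\phi$ nowhere zero. Let $V:S\to\R$ be continuous. Every sequence of successive orthogonal projections onto the hyperplanes $\{x\mid\ip x{\phi(s)}=V(s)\}$, $s\in S$, is bounded if and only if these hyperplanes have a common point.
\end{corollary}
\begin{proof}
The distance to a common point never increases. Conversely, put $r(s,s'):=(1-\gamma)V(s)$ and form orbits using only the projections $P_{s,s}$. If all orbits were unbounded, concatenation would give an unbounded sequence. So some orbit is bounded. The proof of Lemma~\ref{lem:orbit} up to (\ref{Vrep}) uses (\ref{perp}) only for $s=s'$, and it yields a common point $\theta^*$.
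\end{proof}

For example, consider the planes $x_1+sx_2+s^2x_3=s^3$, $s\in[0,1]$, in $\R^3$. Any three of them meet in exactly one point. These points form a bounded set, since their coordinates are, up to sign, the elementary symmetric functions of the three parameters. Still, some sequence of projections onto the planes is unbounded. Thus the theorem of \cite{BGP} on lines in the plane does not carry over to planes in space.

\subsection{On the role of the assumptions}
Assumption $(F1)$ cannot be dropped. A finite $S$ satisfies $(C1)$, and there LMS is bounded for every target by \cite{Meshulam,BT2}. The condition $d\ge3$ cannot be dropped either. The features below satisfy $(F1)$--$(F3)$. For $\gamma=0$ and rewards depending only on the current state, the statement is a version of the planar theorem of \cite{BGP}.

\begin{theorem}[Two features]\label{thm:two}
Let $S=[0,1]$ and $\phi(s)=(1,s)$, and assume $(C2)$. For every Lipschitz reward and every $\gamma\in[0,1)$, the iterates (\ref{td}) are bounded along every trajectory.
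\end{theorem}
\begin{proof}
Put $e(\omega):=(\cos\omega,\sin\omega)$ and $\nu(\omega):=(\sin\omega,-\cos\omega)$. Then $\nu'=e$, and $\phi(s)=\nm{\phi(s)}e(\omega)$ for $\omega=\arctan s$. Extend the function $\psi(\omega):=V(s)/\nm{\phi(s)}$ from $[0,\pi/4]$ to a Lipschitz function on $\R$ with $\psi(\omega+\pi)=-\psi(\omega)$. Its primitives are $2\pi$-periodic. Choose a primitive $f$ so large that $f+f''>0$ almost everywhere. Then $f$ is the support function of a compact convex set $K$, whose boundary point with outer normal $\nu(\omega)$ is $x(\omega):=f(\omega)\nu(\omega)+\psi(\omega)e(\omega)$.

Let $\theta\notin K$. Write $\theta=x(\omega_0)+D\,\nu(\omega_0)$ with $D=\operatorname{dist}(\theta,K)$, and put $y=\ip{\nu(\omega_0)}{\phi(s)}$ and $y'=\ip{\nu(\omega_0)}{\phi(s')}$. The function $\omega\mapsto\ip{x(\omega_0)}{e(\omega)}-\psi(\omega)$ is Lipschitz, uniformly in $\omega_0$, and it vanishes wherever $\sin(\omega-\omega_0)$ does. Hence $|\ip{x(\omega_0)}{\phi(s)}-V(s)|\le C|y|$.

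The Lipschitz function $r(s,s')-V(s)+\gamma V(s')$ vanishes for $s=s'$. Moreover, $|s-s'|=|\det(\phi(s),\phi(s'))|\le\sqrt2(|y|+|y'|)$. It follows that $|\delta_{x(\omega_0)}(s,s')|\le C_0(|y|+|y'|)$ for some $C_0>0$. Therefore
\begin{align*}
\delta_\theta(s,s')\,y&\le D(\gamma yy'-y^2)+C_0(y^2+|yy'|)\\
&\le\tfrac12(\gamma D+C_0)(y'^2-y^2)-\big((1-\gamma)D-2C_0\big)y^2 .
\end{align*}
Let $D_0:=2C_0/(1-\gamma)$, and let $F:=(D-D_0)_+^2$ be the squared distance to the closed $D_0$-neighborhood of $K$. Then (\ref{drift}) holds with $\beta=0$ and $J(\theta,s):=(D-D_0)_+(\gamma D+C_0)\,y^2$, extended by zero to $\theta\in K$. As a function of $\theta$, the vector $\nu(\omega_0)$ has local Lipschitz constant $O(1/D)$. So $J$ meets the conditions of Lemma~\ref{lem:energy}, which gives the result.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ADW} R.~Aharoni, P.~Duchet and B.~Wajnryb. Successive projections on hyperplanes. \textit{J. Math. Anal. Appl.}, 103:134--138, 1984.
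\bibitem{BGP} I.~B\'ar\'any, J.~E. Goodman and R.~Pollack. Do projections go to infinity? In \textit{Applied Geometry and Discrete Mathematics}, DIMACS Series 4, AMS, 1991.
\bibitem{BT1} H.~H. Bauschke and T.~T. Tung. On a result by Meshulam. arXiv:2506.22553.
\bibitem{BT2} H.~H. Bauschke and T.~T. Tung. Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces. arXiv:2602.00544.
\bibitem{Borkar} V.~S. Borkar. Stochastic approximation with `controlled Markov' noise. \textit{Systems \& Control Letters}, 55:139--145, 2006.
\bibitem{BCDKM} V.~Borkar, S.~Chen, A.~Devraj, I.~Kontoyiannis and S.~Meyn. The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning. \textit{Ann. Appl. Probab.}, 35, 2025.
\bibitem{BM} V.~S. Borkar and S.~P. Meyn. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. \textit{SIAM J. Control Optim.}, 38:447--469, 2000.
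\bibitem{LO} W.-C. Lee and F.~Orabona. A single stepsize suffices for unprojected linear TD(0): simultaneous robust and fast rates via Polyak--Ruppert averaging. arXiv:2606.24981.
\bibitem{LCZ} S.~Liu, S.~Chen and S.~Zhang. The ODE method for stochastic approximation and reinforcement learning with Markovian noise. \textit{J. Mach. Learn. Res.}, 26, 2025.
\bibitem{Meshulam} R.~Meshulam. On products of projections. \textit{Discrete Math.}, 154:307--310, 1996.
\bibitem{RB} A.~Ramaswamy and S.~Bhatnagar. Stability of stochastic approximations with `controlled Markov' noise and temporal difference learning. \textit{IEEE Trans. Automat. Control}, 64, 2019. First posted on arXiv in April 2015.
\bibitem{RC} D.~Reem and Y.~Censor. On the boundedness of infinite products of relaxed projections: perturbations resilience and dynamic string-averaging. arXiv:2607.25797.
\bibitem{SW} R.~E. Schapire and M.~K. Warmuth. On the worst-case analysis of temporal-difference learning algorithms. \textit{Machine Learning}, 22:95--121, 1996.
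\bibitem{SLJB} W.~A. Sethares, D.~A. Lawrence, C.~R. Johnson and R.~R. Bitmead. Parameter drift in LMS adaptive filters. \textit{IEEE Trans. Acoust. Speech Signal Process.}, 34:868--879, 1986.
\bibitem{Tsakalis} K.~S. Tsakalis. Bursting scenaria in adaptive algorithms: performance limitations and some remedies. \textit{Kybernetika}, 33:17--40, 1997.
\bibitem{TVR} J.~N. Tsitsiklis and B.~Van Roy. An analysis of temporal-difference learning with function approximation. \textit{IEEE Trans. Automat. Control}, 42:674--690, 1997.
\bibitem{WZ} J.~Wang and S.~Zhang. Almost sure convergence of linear temporal difference learning with arbitrary features. arXiv:2409.12135.
\end{thebibliography}
\end{document}
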